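\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amssymb, amsmath, amsthm}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{How Far Apart Can Equilibria Be in the\\ Hotelling-Downs Model with Limited Attraction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hotelling-Downs model with limited attraction, each of $n$ agents chooses an interval in $[0,1]$, and every client is shared equally by the agents who cover it. Shen and Wang showed that agents who maximize their support always have a pure Nash equilibrium. We ask by how much the number of agents covering a client can differ between two such equilibria of the same game.

For agents with a common width $w<1$, we determine the worst case over all client densities, up to absolute constants, for every $n$ and $w$. It is exactly $1$ when $w\ge 1/2$. When $w<1/2$, it has order $\sqrt{n/w}$ for $w\ge n^{-1/3}$, order $n^{2/3}$ for $n^{-2/3}\le w\le n^{-1/3}$, and order $\min\{n,1/w\}$ for smaller $w$. The upper bounds place all equilibria near one limit distribution, which we compute for positive log-concave densities. With two different widths, even arbitrarily close ones, the difference can be $n/2$.
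\end{abstract}

\section{Introduction}

The model of Hotelling~\cite{hotelling} and Downs~\cite{downs} is best known for a prediction: two shops, or two candidates, will both stand at the median. With three agents there may be no pure equilibrium at all~\cite{eaton}. Feldman, Fiat and Obraztsova~\cite{feldman} proposed a variant in which an agent attracts only the clients in an interval around her location, and a client chooses at random among the agents who attract it. Shen and Wang~\cite{shen} studied this variant for arbitrary client densities. For agents who maximize their support, they proved by a potential function that a pure Nash equilibrium exists, and they bounded its fairness and its price of anarchy. Ben-Porat and Tennenholtz~\cite{benporat} studied more general attraction functions.

These results do not say where the agents stand. The game can have many equilibria, and its value as a prediction depends on how much they agree. In this paper we measure their disagreement from the side of a client. If a voter finds $c$ candidates acceptable in one equilibrium, how many can be acceptable in another? To our knowledge this question has not been considered for this model.

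When clients choose the nearest agent, it is known in several settings that the distribution of many agents approaches that of the clients. Osborne and Pitchik~\cite{osborne} treat mixed equilibria on a line, and N\'u\~nez and Scarsini~\cite{nunez} treat finitely many locations. Frongillo~\emph{et~al.}~\cite{frongillo} obtain convergence rates when the clients have finitely many ideal positions. Under limited attraction the limit is different: even uniformly distributed clients lead the agents to gather at finitely many points.

The closest quantitative results concern congestion games. Cominetti~\emph{et~al.}~\cite{cominetti} bound the distance between Nash and Wardrop equilibria for finitely many resources with continuous costs. Harks~\cite{harks} bounds the distance between two equilibria of a polymatroid congestion game in terms of the numbers of players and resources. For equal widths, the potential of Shen and Wang is also the score of proportional approval voting in the setting of Brill~\emph{et~al.}~\cite{brill}. For a finite election, Peters~\cite{peters} shows that its maximizers approach those of the Nash product as the number of seats grows. So the existence of a limit is to be expected. These results do not answer our question, which involves a continuum of resources, all equilibria, and all densities at once.

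\subsection{Results and contributions}

Throughout, agents maximize their support and equilibria are pure. The \emph{spread} of a game is the largest difference, between two equilibria, in the number of agents covering a client. Sets of clients of mass zero are ignored.

\begin{itemize}
\item Let $D(n,w)$ be the largest spread, over all densities, for $n$ agents of common width $w<1$, and let $K=\lceil 1/w\rceil$. We prove that $D(n,w)=1$ for $w\ge1/2$. For $w<1/2$ we prove that $D(n,w)$ is within absolute constant factors of
\begin{equation}\label{eq:Lambda}
\Lambda(n,K)=
\begin{cases}
\sqrt{nK} & K\le n^{1/3},\\
n^{2/3} & n^{1/3}\le K\le n^{2/3},\\
\min\{n,K\} & K\ge n^{2/3}.
\end{cases}
\end{equation}

\item For a common width $w<1$ and a positive density, there is a unique limit distribution of the agents. In every equilibrium, the number of agents to the left of any point is within $O(\Lambda(n,K))$ of the number that this distribution predicts. If the density varies by at most a factor $\rho$, the error is at most $\rho^4/w^2$ for all $n$. For positive log-concave densities we give the limit in closed form.

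\item Equal widths are needed for these bounds. Two arbitrarily close widths allow a spread of $n/2$. What remains true for arbitrary widths is a bound on average over the clients. The root mean square difference is $O(\sqrt{n/\bar w})$, where $\bar w$ is the average width, and this order in $n$ is tight.
\end{itemize}

The paper is organized as follows. Section~\ref{sect:model} describes the model, and Section~\ref{sect:limit} constructs the limit distribution. Section~\ref{sect:distance} bounds the distance from any equilibrium to the limit. Section~\ref{sect:spread} gives matching examples and determines $D(n,w)$. Section~\ref{sect:unequal} treats unequal widths.

\section{Attraction games and the spread of equilibria}
\label{sect:model}

Clients are distributed on $[0,1]$ with a probability density $f$, which is zero outside $[0,1]$. Let $F$ be its distribution function. Agent $i\in\{1,\dots,n\}$ has a width $w_i\in(0,1)$ and chooses a location $x_i\in[w_i/2,1-w_i/2]$. We describe her choice by the left endpoint $a_i=x_i-w_i/2$ of her attraction interval $R_i=[a_i,a_i+w_i)$. For a profile $\vec a$, the congestion function and the support utilities are
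\[
c(x,\vec a)=\#\{i: x\in R_i\},\qquad
u_i(\vec a)=\int_{R_i}\frac{f(x)}{c(x,\vec a)}\dd x .
\]
We write $c(x)$ when the profile is clear. If agent $i$ moves from $R_i$ to another interval $R$, her utility changes by
\begin{equation}\label{eq:move}
\int_{R\setminus R_i}\frac{f}{c+1}-\int_{R_i\setminus R}\frac{f}{c}.
\end{equation}
A profile is a \emph{Nash equilibrium} if this is never positive. An equilibrium exists for every density and all widths~\cite[Theorem~1]{shen}. This is the only earlier result on the game that we use. After a move the congestion is at most $c+1$, so every equilibrium satisfies
\begin{equation}\label{eq:entry}
u_i\ge\int_R\frac{f}{c+1}\qquad\text{for every interval $R\subseteq[0,1]$ of length $w_i$.}
\end{equation}

\begin{definition}[Spread]
The spread of a game with set of Nash equilibria $NE$ is
\[
\max_{\vec a,\,\vec a'\in NE}\ \esssup_{x:\,f(x)>0}\ |c(x,\vec a)-c(x,\vec a')| .
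\]
Let $D(n,w)$ be the largest spread, over all $f$, for $n$ agents of width $w$.
\end{definition}

Multiplying $f$ by a constant does not change the equilibria, so in examples we omit the normalization.

\medskip
{\bf Example.} Take six agents of width $1/4$, with density $3$ on $[0,1/4)$ and $1$ on $[1/4,1]$. The left endpoints $(0,0,0,\frac14,\frac12,\frac34)$ and $(0,0,0,0,\frac14,\frac58)$ both form equilibria, as the proof of Lemma~\ref{lem:gaps} shows. A client in the first quarter is covered by three agents in one and by four in the other.

\medskip
Until Section~\ref{sect:unequal}, all agents have the same width $w<1$, and $K=\lceil1/w\rceil$. The \emph{counting function} of a profile is $N(x)=\#\{i:a_i\le x\}$. Thus
\[
c(x)=N(x)-N(x-w).
\]

\section{Existence of a limit distribution}
\label{sect:limit}

We first describe the equilibrium of a continuum of agents. Let $\mu$ be a probability measure on $[0,1-w]$, with right-continuous distribution function $G$. Define
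\[
g(x)=G(x)-G(x-w),\qquad U(a)=\int_a^{a+w}\frac{f(x)}{g(x)}\dd x .
\]
Here $f/g$ is $0$ where $f=0$, and $+\infty$ where $f>0=g$. The function $g$ is the fraction of agents covering a client, and $U$ is the rescaled utility.

\begin{definition}[Limit distribution]
$G$ is a limit distribution if $U(a)\le1$ for all $a\in[0,1-w]$.
\end{definition}

This is the Wardrop condition. It is also the optimality condition for maximizing $\int f\log g$, a problem familiar from uniform deconvolution~\cite{groeneboom}. The next lemma uses standard arguments.

\begin{lemma}\label{lem:limit}
A limit distribution exists. Every limit distribution has $g>0$ almost everywhere on $\{f>0\}$, has $U=1$ on the support of $\mu$, and satisfies
\begin{equation}\label{eq:FG}
G(x-w)\le F(x)\le G(x)\qquad\text{for all }x.
\end{equation}
If $f>0$ almost everywhere on $[0,1]$, the limit distribution is unique.
\end{lemma}

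\begin{proof}
For each $n$, take an equilibrium with counting function $N_n$ and congestion $c_n$. Along a subsequence, $N_n/n$ converges weakly to some $G$, so $(c_n+1)/n\to g$ almost everywhere. Some agent has utility at most $1/n$. Hence \eqref{eq:entry} gives $\int_a^{a+w}nf/(c_n+1)\le1$ for all $a\in[0,1-w]$, and Fatou's lemma gives $U(a)\le1$.

Now let $G$ be any limit distribution. Then $f/g$ is integrable, so $g>0$ almost everywhere on $\{f>0\}$ and $U$ is continuous. By Fubini's theorem, $\int U\dd\mu=\int (f/g)g=1$. Thus $U=1$ on the support of $\mu$. In the same way,
\[
F(x)=\int\Bigl(\int_{[a,a+w)\cap(-\infty,x]}\frac fg\Bigr)\dd\mu(a).
\]
On the support of $\mu$, the inner integral lies in $[0,1]$, equals $1$ for $a\le x-w$, and equals $0$ for $a>x$. This proves \eqref{eq:FG}.

If $\tilde G$ is another limit distribution, then $\int f\tilde g/g=\int U\dd\tilde\mu\le1$, and likewise $\int fg/\tilde g\le1$. Adding these gives $\int f(g-\tilde g)^2/(g\tilde g)\le0$. If $f>0$ almost everywhere on $[0,1]$, right-continuity yields $g=\tilde g$. Finally, $G(x)=\sum_{j\ge0}g(x-jw)$, so $G=\tilde G$.
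\end{proof}

\begin{theorem}\label{thm:logconcave}
Suppose that $f$ is positive and log-concave on $(0,1)$, and take its right-continuous version. Then the limit distribution is
\[
G(x)=\frac{\sum_{j\le0}f(x+jw)}{\sum_{j\in\mathbb Z}f(x+jw)} .
\]
\end{theorem}

\begin{proof}
The denominator $\Pi(x)$ has period $w$, and it is positive because $w<1$. The function $G$ is right-continuous, equals $0$ for $x<0$, and equals $1$ for $x\ge1-w$. For $x<y$ and $i\le0<j$, log-concavity gives
\[
f(x+iw)f(y+jw)\le f(y+iw)f(x+jw).
\]
Summing over $i$ and $j$ shows that $G(x)\le G(y)$. So $G$ is a distribution function. Since $g=f/\Pi$, we have $U(a)=\int_a^{a+w}\Pi=\int f=1$ for all $a\in[0,1-w]$.
\end{proof}

{\bf Example.} For uniform clients and $w=0.4$, the limit puts the fractions $\frac13,\frac16,\frac16,\frac13$ of the agents at the locations $x_i=0.2,\,0.4,\,0.6,\,0.8$. By Theorem~\ref{thm:regular} below, all but a bounded number of agents stand exactly at these four points in every equilibrium. Discrete distributions also arise as optimal inputs of amplitude-limited channels with uniform noise~\cite{oettli}.

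\section{Distance from a Nash equilibrium to the limit}
\label{sect:distance}

Fix a Nash equilibrium with counting function $N$, and fix a limit distribution $G$. An agent can slide freely while neither end of her interval passes any clients. We therefore compare $N$ with $nG$ on the set
\[
S=\{x: f(x)+f(x+w)>0\}.
\]
If $f>0$ almost everywhere on $[0,1]$, the bounds that we prove almost everywhere on $S$ hold at every $x$, by right-continuity.

We need two lemmas. The first uses long moves. It shows that $N(x)$ can exceed $nG(x)+K$ by much only where $g(x+w)$ is large.

\begin{lemma}\label{lem:coarse}
For all $x$, we have $N(x)\le nG(x)+K+n\,g(x+w)$.
\end{lemma}

\begin{proof}
Let $\lambda=\min_i u_i$. The market is covered by $K$ intervals of length $w$, so \eqref{eq:entry} gives
\[
1=\sum_{i=1}^n\int_{R_i}\frac f{c+1}+\int_0^1\frac f{c+1}\le(n+K)\lambda .
\]
The agents counted by $N(x)$ draw their support from $[0,x+w)$. Hence $\lambda N(x)\le F(x+w)$. By \eqref{eq:FG}, $N(x)\le(n+K)G(x+w)\le nG(x+w)+K$.
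\end{proof}

The second lemma is the main tool, and it works where $g(x+w)$ is large. We compare $N$ with a concave function of $G$ and look at a point where the excess is greatest, as in proofs of maximum principles for elliptic equations. At that point some agent wants to move to the right. She is held back by the ``$+1$'' in \eqref{eq:move}, and the concavity must be strong enough to make up for it.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\phi$ be continuous and concave on $[0,1]$, with $\phi(0)\ge0$ and $\phi(1)\ge n$. Call $x$ a \emph{violation} if $N(x)>\phi(G(x))$. Suppose that for every violation $x$ there is an affine function $\ell\ge\phi$ on $[0,1]$ with
\[
\ell(G(x))=\phi(G(x)),\qquad \ell(G(x+w))\ge\phi(G(x+w))+1 .
\]
Then $N\le\phi(G)$ almost everywhere on $S$.
\end{lemma}

Note that every violation lies in $[0,1-w)$.

\begin{proof}
Replacing $\phi$ by $\min\{\phi,n\}$ preserves the hypotheses and the set of violations. So we may assume that $\phi$ is nondecreasing and nonnegative. Next fix $\varepsilon>0$, and multiply $\phi$ and every $\ell$ by $1+\varepsilon$. This creates no new violations, and the gap at $G(x+w)$ becomes at least $1+\varepsilon$. It suffices to prove the conclusion for this new $\phi$ and then let $\varepsilon\to0$ along a sequence.

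Suppose, for a contradiction, that
\[
\theta=\esssup_{x\in S}\ \bigl(N(x)-\phi(G(x))\bigr)>0 .
\]

{\it Step 1: choosing the agent.} The left endpoints of the agents cut the line into finitely many intervals on which $N$ is constant. On one of them, $J$, the set $S\cap J$ has positive measure and the essential supremum over it is $\theta$. Since $\theta>0$, we have $N\ge1$ on $J$. Thus $J$ begins at the left endpoint $a_i$ of some agent $i$.

Let $z\in J$ be the essential infimum of $S\cap J$. On $J$, the function $N-\phi(G)$ is nonincreasing and right-continuous. Hence, with $s=G(z)$,
\[
N(z)=\theta+\phi(s).
\]
The density vanishes almost everywhere on $[a_i,z)$ and on $[a_i+w,z+w)$. So $R_i$ and $[z,z+w)$ differ by a set of clients of mass zero.

{\it Step 2: choosing the destination.} The point $z$ is a violation. Let $\ell$ be its affine function and let $\alpha$ be the slope of $\ell$. The function $\ell-\phi$ is convex, vanishes at $s$, and is at least $1+\varepsilon$ at $G(z+w)$. Therefore $G(z+w)>s$, and
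\begin{equation}\label{eq:gap}
\phi(t)\le\ell(t)-1-\varepsilon\qquad\text{for }G(z+w)\le t\le1.
\end{equation}
Since $\phi$ is nondecreasing, $\alpha>0$. Choose $\eta>0$ so small that $(n+2)\eta<\varepsilon$ and $s+\eta/\alpha<G(z+w)$, and put
\[
b=\inf\{x: G(x)>s+\eta/\alpha\}.
\]
Then $z<b\le z+w$, the point $b$ lies in the support of $\mu$, and
\begin{equation}\label{eq:flat}
\alpha\,(G(x)-s)\le\eta\qquad\text{for }x\in[z,b).
\end{equation}
If agent $i$ moves her left endpoint to $b$, she loses the clients in $[z,b)$ and gains those in $[z+w,b+w)$, up to mass zero.

{\it Step 3: comparing the congestion.} For $x\in[z,b)$ we have $N(x)\ge N(z)=\theta+\ell(s)$. The following two statements hold for almost every such $x$.

If $f(x)>0$, then $x-w\in S$, so $N(x-w)\le\theta+\ell(G(x-w))$. By \eqref{eq:flat},
\[
c(x)\ge\alpha\,(s-G(x-w))\ge\alpha g(x)-\eta .
\]
Agent $i$ covers $x$, so $c(x)\ge1$, and we obtain
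\begin{equation}\label{eq:lost}
\alpha g(x)\le(1+\eta)\,c(x).
\end{equation}

If $f(x+w)>0$, then $x+w\in S$, so $N(x+w)\le\theta+\ell(G(x+w))-1-\varepsilon$ by \eqref{eq:gap}. By \eqref{eq:flat},
\[
c(x+w)+1+\varepsilon\le\alpha\,(G(x+w)-s)\le\alpha g(x+w)+\eta .
\]
Since $c\le n$ and $(n+2)\eta<\varepsilon$, we obtain
\begin{equation}\label{eq:gained}
\alpha g(x+w)>(1+\eta)\,(c(x+w)+1).
\end{equation}

{\it Step 4: the move is profitable.} Put $I_-=\int_z^b f/g$ and $I_+=\int_{z+w}^{b+w}f/g$. Since $b$ lies in the support of $\mu$ and $0\le z<b$,
\[
I_+-I_-=U(b)-U(z)=1-U(z)\ge0 .
\]
By the choice of $z$, the set $S\cap[z,b)$ has positive measure. So $I_++I_->0$, and hence $I_+>0$. Now \eqref{eq:gained} and \eqref{eq:lost} give
\[
\int_{z+w}^{b+w}\frac f{c+1}>\frac{1+\eta}{\alpha}\,I_+\ge\frac{1+\eta}{\alpha}\,I_-\ge\int_z^b\frac fc .
\]
By \eqref{eq:move}, agent $i$ gains by moving, a contradiction.
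\end{proof}

\begin{theorem}\label{thm:upper}
Let $n$ agents have a common width $w<1$, and let $f$ be any density. For every Nash equilibrium and every limit distribution, almost everywhere on $S$,
\[
|N-nG|\le K+\min\Bigl\{2\sqrt{nK},\ \tfrac54\,n^{2/3}\Bigr\}.
\]
If $w\ge1/2$, then $(n+1)G-1\le N\le(n+1)G$ almost everywhere on $S$.
\end{theorem}

\begin{proof}
Reflecting the market sends a left endpoint $x$ to $1-w-x$. It maps $S$ to the corresponding set of the reflected game. Apart from countably many points, it replaces $N$ by $n-N$ and $G$ by $1-G$. So it suffices to prove the upper bounds on $N$. We apply Lemma~\ref{lem:compare} to three functions.

{\it The bound $\frac54n^{2/3}$.} Let $\delta=n^{-1/3}$ and
\[
\phi(t)=nt+K+n\delta+\frac{t(1-t)}{\delta^2}.
\]
At a violation $x$, Lemma~\ref{lem:coarse} gives $g(x+w)>\delta$. The tangent to $\phi$ at $G(x)$ exceeds $\phi$ at $G(x+w)$ by $g(x+w)^2/\delta^2>1$. So Lemma~\ref{lem:compare} applies, and
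\[
N-nG\le K+n\delta+\frac1{4\delta^2}=K+\tfrac54\,n^{2/3}.
\]

{\it The bound $2\sqrt{nK}$.} Here we concentrate the concavity at a few points. Let $\delta=\frac12\sqrt{K/n}$. Let $\mathcal T$ consist of those numbers $G(kw)$ and $G(kw)-\delta$, for $1\le k<K$, that lie in $[0,1]$. Put
\[
\phi(t)=nt+K+2n\delta+\frac1\delta\sum_{\tau\in\mathcal T}\bigl(\min\{t,\tau\}-t\tau\bigr).
\]
Each summand is concave, with values in $[0,1/4]$. At a violation $x$, Lemma~\ref{lem:coarse} gives $G(x+w)-G(x)>2\delta$. The interval $(x,x+w]$ contains a point $kw$ with $1\le k<K$. If $G(kw)\le G(x+w)-\delta$, set $\tau_0=G(kw)$. Otherwise set $\tau_0=G(kw)-\delta$. In both cases $\tau_0\in\mathcal T$ and
\[
G(x)\le\tau_0\le G(x+w)-\delta .
\]
Obtain $\ell$ from $\phi$ by replacing $\min\{t,\tau\}$ with $t$ when $\tau\ge G(x)$, and with $\tau$ otherwise. Then $\ell$ is affine and $\ell\ge\phi$, with equality at $G(x)$. At $G(x+w)$, the term $\tau_0$ alone contributes at least $1$ to $\ell-\phi$. So Lemma~\ref{lem:compare} applies, and
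\[
N-nG\le K+2n\delta+\frac{K}{2\delta}=K+2\sqrt{nK}.
\]

{\it The case $w\ge1/2$.} Take $\phi(t)=\min\{(n+1)t,n\}$ and $\ell(t)=(n+1)t$. At a violation $x$ we have $\phi(G(x))<n$, so $\ell$ and $\phi$ agree at $G(x)$. Also $x+w\ge1-w$, so $G(x+w)=1$, and $\ell(1)=\phi(1)+1$. Hence $N\le(n+1)G$.
\end{proof}

For densities bounded away from zero and infinity, the error does not grow with $n$.

\begin{theorem}\label{thm:regular}
Let the agents have a common width $w<1$, and suppose that $f(x)\le\rho f(y)$ for all $x,y\in[0,1]$. Then every Nash equilibrium satisfies $|N(x)-nG(x)|\le\rho^4/w^2$ for all $x$.
\end{theorem}

\begin{proof}
Fix $x\in[0,1-w)$. We first show that $g(x)\le\rho\,g(x+w)$. We may assume $g(x)>0$. Let $a$ be the largest point of the support of $\mu$ with $a\le x$. For $a<y\le1-w$, the inequality $U(y)\le U(a)$ implies
\[
\int_a^y\frac{\dd t}{g(t+w)}\le\rho\int_a^y\frac{\dd t}{g(t)} .
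\]
If $a=x$, divide by $y-x$ and let $y\downarrow x$; the claim follows by right-continuity. If $a<x$, take $y=x$. Then $G$ is constant on $[a,x]$, so $g(t)\ge g(x)$ and $g(t+w)\le g(x+w)$ for $t\in[a,x]$, and the claim follows again.

Since $f\ge1/\rho$ on $[0,1]$, \eqref{eq:FG} gives
\[
\frac w\rho\le F(x+w)-F(x)\le g(x)+g(x+w)\le2\rho\,g(x+w).
\]
So $g(x+w)\ge\delta$ for all $x\in[0,1-w)$, where $\delta=w/(2\rho^2)$. Lemma~\ref{lem:compare} now applies to $\phi(t)=nt+t(1-t)/\delta^2$ and its tangents. It gives $N-nG\le1/(4\delta^2)=\rho^4/w^2$. Reflection gives the lower bound.
\end{proof}

The order $1/w^2$ cannot be improved, even for uniform clients. Let $K\ge3$ be odd, $w=1/K$, $f=1$, and $n=hK$ with an integer $h\ge K^2$. For $0\le k<K$ put $e_k=(k+1)(K-1-k)/2$. Place $h-e_k$ left endpoints at $kw$ and $e_k$ at $kw+\sigma$, where $\sigma>0$ is small. The congestion is $h+k-(K-1)/2$ on $[kw,kw+\sigma)$ and $h$ elsewhere. A move by at most $w$ trades each lost point for a point at distance $w$, whose congestion differs by at most one, so it does not gain. A longer move loses at least $(w-\sigma)/h$ and gains at most $(w-\sigma)/(h+1)+\sigma$. So the profile is an equilibrium for small $\sigma$. By Theorem~\ref{thm:logconcave}, $nG(kw)-N(kw)=e_k$, which reaches $(K^2-1)/8$.

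\section{Tight bounds on the spread}
\label{sect:spread}

We now determine $D(n,w)$. The function in \eqref{eq:Lambda} can be written as
\[
\Lambda(n,K)=\max\Bigl\{\min\{\sqrt{nK},\,n^{2/3}\},\ \min\{n,K\}\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $K=\lceil1/w\rceil$. If $1/2\le w<1$, then $D(n,w)=1$. If $0<w<1/2$, then
\[
\tfrac1{34}\,\Lambda(n,K)\le D(n,w)\le12\,\Lambda(n,K).
\]
The lower bounds hold with positive, piecewise constant densities, which depend on $n$ and $w$.
\end{theorem}

The lower bounds need two constructions. In the first, dense groups of clients keep each agent almost in place. Her only remaining choice is between two neighboring sparse groups. Small imbalances between neighbors can then add up along the line.

Given weights $q_0,\dots,q_M>0$, call a vector $(v_0,\dots,v_M)$ of nonnegative integers with sum $n$ \emph{stable} if
\begin{equation}\label{eq:stable}
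\frac{v_k}{q_k}\le\frac{v_l+1}{q_l}\qquad\text{whenever }|k-l|=1 .
\end{equation}

\begin{lemma}\label{lem:path}
Let $1\le M\le K-1$. Let $v$ and $v'$ be stable for the same weights, with partial sums $P_k=\sum_{j\le k}v_j$ and $P'_k=\sum_{j\le k}v'_j$. Suppose that
\[
0\le P_k-P'_k\le v'_{k+1}\qquad\text{for }0\le k<M .
\]
Then some positive, piecewise constant density has spread at least $v_0-v'_0$.
\end{lemma}

\begin{proof}
Since $Mw<1$, we can choose $\sigma\in(0,w)$ with $Mw+\sigma\le1$. For $k\ge0$ let
\[
A_k=[kw,kw+\sigma),\qquad B_k=[kw+\sigma,(k+1)w).
\]
Put $Q_{-1}=0$, $Q_k=P_k$ for $0\le k\le M-2$, and $Q_{M-1}=n$. For $0\le k<M$, the hypothesis shows that both $P_k$ and $P'_k$ lie in $[Q_{k-1},Q_k]$. Let $b_k=Q_k-Q_{k-1}$. For a small $\varepsilon\in(0,1)$, define
\[
f(x)=
\begin{cases}
b_k+\frac12 & x\in B_k,\ 0\le k<M,\\
\varepsilon q_k & x\in A_k,\ 0\le k\le M,\\
\varepsilon & x\in[Mw+\sigma,1].
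\end{cases}
\]
For each $0\le k<M$, place $P_k-Q_{k-1}$ agents on $A_k\cup B_k$ and $Q_k-P_k$ agents on $B_k\cup A_{k+1}$. The congestion is then $b_k$ on $B_k$ for $k<M$, and $v_k$ on $A_k$ for $k\le M$.

To check that this is an equilibrium, extend $f$ by the value $\varepsilon$ beyond $1$ and allow moves there too. This only adds possible moves. The utility of a moving agent is affine in her left endpoint between consecutive points of the form $jw$ or $jw+\sigma$. So it suffices to consider moves to $A_j\cup B_j$ and $B_j\cup A_{j+1}$.

Suppose that the agent now covers $B_k$. Her utility is at least $(w-\sigma)(1+\frac1{2n})$. A move with $j\ne k$ gives her at most $(w-\sigma)+\varepsilon\sigma\max\{1,q_0,\dots,q_M\}$, which is less when $\varepsilon$ is small. A move with $j=k$ exchanges one of $A_k,A_{k+1}$ for the other, and by \eqref{eq:stable} it does not gain.

Using $P'_k$ in place of $P_k$ in the placement, with the same $Q_k$ and the same density, gives a second equilibrium. The two congestion functions equal $v_0$ and $v'_0$ on $A_0$.
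\end{proof}

\begin{lemma}\label{lem:lever}
If $K\ge3$ and $n\ge64$, some positive, piecewise constant density has spread at least $\frac1{34}\min\{\sqrt{nK},n^{2/3}\}$.
\end{lemma}

The idea is to let the congestion fall by one at each step along a chain of equally weighted groups. Two groups of large weight at the ends magnify the resulting imbalance. The second equilibrium reverses the chain.

\begin{proof}
Put
\[
m=\min\{K-2,\lfloor n^{1/3}/4\rfloor\}\ge1,\qquad y=\sqrt{nm},\qquad h=\lceil y\rceil,
\]
and
\[
T=n-\sum_{j=0}^{m-1}(h+j),\quad q=\frac{T}{2h+m},\quad X=\lfloor q(h+m)\rfloor,\quad Y=\lceil qh\rceil .
\]
Since $q(h+m)+qh=T$ is an integer, $X+Y=T$.

From $n\ge64m^3$ we get $y\ge8m^2$ and $my\le n/8$. Thus $h\le9y/8$ and $m\le y/8$. It follows that
\[
n\ge T\ge n-\tfrac54my\ge\tfrac{27}{32}n,\qquad 2y\le2h+m\le\tfrac{19}8y .
\]
Hence $y/3\le qm\le y/2$, and in particular $q\ge1$. Since $qm-2<X-Y\le qm$ and $y\ge8$,
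\begin{equation}\label{eq:XY}
y/12\le X-Y\le y/2 .
\end{equation}

Take $M=m+1$, the weights $(q,1,\dots,1,q)$, and
\[
v=(X,\ h+m-1,\ h+m-2,\ \dots,\ h,\ Y).
\]
The entries sum to $n$. Consecutive inner entries differ by one, so they satisfy \eqref{eq:stable}. The four conditions at the ends are
\[
\frac Xq\le h+m,\qquad h+m-1\le\frac{X+1}q,\qquad \frac Yq\le h+1,\qquad h\le\frac{Y+1}q .
\]
They follow from the definitions of $X$ and $Y$, using $q\ge1$ for the third. So $v$ is stable. The weights are symmetric, so the reversed vector $v'$ is stable too.

For $0\le k\le m$ we have $P_k-P'_k=X-Y+k(m-k)$. By \eqref{eq:XY}, this lies between $0$ and $y/2+m^2/4\le h\le v'_{k+1}$. Lemma~\ref{lem:path} gives a spread of at least $X-Y\ge\sqrt{nm}/12$. Finally, $m\ge\min\{K,n^{1/3}\}/8$ and $12\sqrt8<34$.
\end{proof}

The second construction uses the fact that a uniform stretch of clients can be served either by tightly packed agents or by agents with gaps between them.

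\begin{lemma}\label{lem:gaps}
Let $r\ge1$ be an integer with $6r\le n$ and $(3r+1)w\le1$. Then some positive, piecewise constant density has spread at least $r$.
\end{lemma}

\begin{proof}
Let
\[
f(x)=
\begin{cases}
n-3r & x\in[0,w),\\
1 & x\in[w,(3r+1)w),\\
1/2 & x\in[(3r+1)w,1].
\end{cases}
\]
In the first profile, $3r$ agents have the left endpoints $w,2w,\dots,3rw$. In the second, $2r$ agents have the left endpoints $w+3jw/2$ for $0\le j<2r$. In both, all remaining agents cover $[0,w)$. The congestion there is $n-3r$ and $n-2r$, respectively.

In both profiles $f/(c+1)\le1$ everywhere. The two sets in \eqref{eq:move} have the same length, so an agent with $f/c=1$ on her whole interval cannot gain. This leaves only the agents on $[0,w)$ in the second profile. For them, $f/c=(n-3r)/(n-2r)\ge3/4$.

To the right of $w$ we have $f/(c+1)=1/2$, except on the gaps in $[w,(3r+1)w)$, where it is $1$. These gaps have length $w/2$ and are at distance $w$ from each other. A move by at most $w$ meets no gap, so it does not gain. A longer move meets at most one gap and yields at most $3w/4$, so it does not gain either.
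\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $f(x)>0$, then both $x$ and $x-w$ lie in $S$. So Theorem~\ref{thm:upper} controls both terms of $c(x)=N(x)-N(x-w)$ for almost every client.

For $w\ge1/2$, the counting functions of two equilibria differ by at most one almost everywhere on $S$. If $x<w$, then $N(x-w)=0$ in every profile. If $x\ge w$, then $N(x)=n$ in every profile. Hence $D(n,w)\le1$.

For $w<1/2$ and $K\le n$, the bound in Theorem~\ref{thm:upper} is at most $3\Lambda$. So $|c-ng|\le6\Lambda$ for almost every client, and $D(n,w)\le12\Lambda$. For $K>n$ we have $D(n,w)\le n=\Lambda$.

For the lower bounds, first apply Lemma~\ref{lem:path} with $M=1$, weights $(n,1)$, $v=(n,0)$ and $v'=(n-1,1)$. This shows $D(n,w)\ge1$ for all $w<1$.

Now let $w<1/2$, so that $K\ge3$. We have $D(n,w)\ge\frac1{34}\min\{\sqrt{nK},n^{2/3}\}$, by Lemma~\ref{lem:lever} if $n\ge64$ and by $D(n,w)\ge1$ otherwise. We also have $D(n,w)\ge\min\{n,K\}/12$. This is clear if $\min\{n,K\}\le12$. Otherwise it follows from Lemma~\ref{lem:gaps} with $r=\min\{\lfloor n/6\rfloor,\lfloor(K-2)/3\rfloor\}$.
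\end{proof}

In each construction the two equilibria differ by the stated amount at $x=0$, where $c=N$. One of them must be at least half that far from $nG(0)$. So Theorem~\ref{thm:upper} also gives the exact order of convergence in the worst case.

\begin{corollary}
For $n$ agents of common width $w<1/2$, the supremum of $|N(x)/n-G(x)|$ over all positive densities, all Nash equilibria and all $x$ lies between $\Lambda(n,K)/(68n)$ and $3\Lambda(n,K)/n$.
\end{corollary}

\section{Spread with unequal widths}
\label{sect:unequal}

For a fixed common width, the spread is $O(\sqrt n)$. This fails as soon as there are two widths.

\begin{theorem}\label{thm:two}
Let $0<w<w'<1$ with $w+w'\ne1$. Let $n=2k$, with $k$ agents of each width. Then some positive, piecewise constant density has spread at least $n/2$.
\end{theorem}

\begin{proof}
Let $\sigma=\min\{w,(1-w')/2\}$ and $\varepsilon=\sigma/(k(k+1))$. Let $f=1$ on $[0,\sigma)\cup[1-\sigma,1]$ and $f=\varepsilon$ on the rest of $[0,1]$. Put all agents of one width at the left end of the market, and all the others at the right end. Each of the two dense intervals is covered by exactly $k$ agents.

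An agent who moves by $t\le\sigma$ loses $t/k$ and gains at most $\varepsilon t$. An agent who moves farther loses at least $\sigma/k$ and gains at most $\sigma/(k+1)+\varepsilon=\sigma/k$. So the profile is an equilibrium, whichever width is on the left. The two congestion functions differ by
\[
k\bigl(\mathbf 1_{[w,w')}-\mathbf 1_{[1-w',1-w)}\bigr).
\]
Since $w+w'\ne1$, this has absolute value $k$ on an interval.
\end{proof}

The usual monotonicity argument for congestion games, which adds the equilibrium conditions of two profiles, still gives a bound on average over the clients.

\begin{theorem}
For any density and any widths, the congestion functions $c$ and $c'$ of two Nash equilibria satisfy
\[
\int_0^1 f\,(c-c')^2\le\frac{4(n+1)^2}{\sum_i w_i}.
\]
For a fixed average width the right side is $O(n)$, and in general this order in $n$ cannot be improved.
\end{theorem}

\begin{proof}
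Let $u_i$ be the utilities in the first equilibrium and $R'_i$ the intervals in the second. By \eqref{eq:entry}, $\int f/(c+1)\le\lceil1/w_i\rceil u_i\le2u_i/w_i$. Multiplying by $w_i$ and summing gives $\int f/(c+1)\le2/\sum_iw_i$. Again by \eqref{eq:entry},
\[
\int\frac{fc'}{c+1}=\sum_i\int_{R'_i}\frac f{c+1}\le\sum_iu_i\le1 .
\]
So $\int f(c'+1)/(c+1)\le1+2/\sum_iw_i$. Add the same inequality with $c$ and $c'$ exchanged, and subtract $2$. This gives
\[
\int\frac{f\,(c-c')^2}{(c+1)(c'+1)}\le\frac4{\sum_iw_i},
\]
and the bound follows from $c,c'\le n$.

For tightness, fix $1/2\le w<w'<1$ in the proof of Theorem~\ref{thm:two}. Every point of $[0,1)$ is now covered by at least $k$ agents. So the gains from the sparse clients are divided by at least $k+1$, and both profiles remain equilibria with $\varepsilon=\sigma/k$. After normalization the density is still at least $\sigma/k$. Since $|c-c'|=k$ on an interval that does not depend on $k$, we get $\int f(c-c')^2=\Omega(n)$.
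\end{proof}

\begin{thebibliography}{15}

\bibitem{benporat}
Omer Ben-Porat and Moshe Tennenholtz.
\newblock Shapley facility location games.
\newblock In \emph{Web and Internet Economics (WINE)}, 2017.

\bibitem{brill}
Markus Brill, Paul G\"olz, Dominik Peters, Ulrike Schmidt-Kraepelin, and Kai Wilker.
\newblock Approval-based apportionment.
\newblock In \emph{AAAI Conference on Artificial Intelligence}, 2020.

\bibitem{cominetti}
Roberto Cominetti, Marco Scarsini, Marc Schr\"oder, and Nicol\'as Stier-Moses.
\newblock Approximation and convergence of large atomic congestion games.
\newblock arXiv:2001.02797, 2020.

\bibitem{downs}
Anthony Downs.
\newblock An economic theory of political action in a democracy.
\newblock \emph{Journal of Political Economy}, 65(2):135--150, 1957.

\bibitem{eaton}
B.~Curtis Eaton and Richard~G. Lipsey.
\newblock The principle of minimum differentiation reconsidered: Some new developments in the theory of spatial competition.
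\newblock \emph{Review of Economic Studies}, 42(1):27--49, 1975.

\bibitem{feldman}
Michal Feldman, Amos Fiat, and Svetlana Obraztsova.
\newblock Variations on the Hotelling-Downs model.
\newblock In \emph{AAAI Conference on Artificial Intelligence}, 2016.

\bibitem{frongillo}
Rafael Frongillo, Melody Hsu, Mary Monroe, and Anish Thilagar.
\newblock Equilibria in large position-optimization games.
\newblock arXiv:2602.15225, 2026.

\bibitem{groeneboom}
Piet Groeneboom and Geurt Jongbloed.
\newblock Density estimation in the uniform deconvolution model.
\newblock \emph{Statistica Neerlandica}, 57, 2003.

\bibitem{harks}
Tobias Harks.
\newblock Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games.
\newblock arXiv:2611.25757, 2026.

\bibitem{hotelling}
Harold Hotelling.
\newblock Stability in competition.
\newblock \emph{The Economic Journal}, 39(153):41--57, 1929.

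\bibitem{nunez}
Mat\'ias N\'u\~nez and Marco Scarsini.
\newblock Competing over a finite number of locations.
\newblock \emph{Economic Theory Bulletin}, 4, 2016.

\bibitem{oettli}
Werner Oettli.
\newblock Capacity-achieving input distributions for some amplitude-limited channels with additive noise.
\newblock \emph{IEEE Transactions on Information Theory}, 20, 1974.

\bibitem{osborne}
Martin~J. Osborne and Carolyn Pitchik.
\newblock The nature of equilibrium in a location model.
\newblock \emph{International Economic Review}, 27, 1986.

\bibitem{peters}
Dominik Peters.
\newblock Party approval PAV converges to Nash.
\newblock Note, available at dominik-peters.de, March 2025.

\bibitem{shen}
Weiran Shen and Zihe Wang.
\newblock Hotelling-Downs model with limited attraction.
\newblock arXiv:1611.05959, 2016.

\end{thebibliography}
\end{document}
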